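# Exponential Lower Bounds for Round-by-Round Pricing in Sponsored Content Markets with Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xiong, Niyato, Wang and Han model a sponsored content market as a hierarchical game in which a continuum of users follows the replicator dynamics. Their convergence guarantee requires congestion to outweigh the network effect. For their logarithmic utilities, this means that an explicit index $\Lambda$ is below 1. We ask how far this condition can be relaxed for the operator's pricing problem, with the sponsorship levels and bandwidths of the $M$ providers fixed. The operator changes its subscription price in rounds. In each round the users start from their previous subscriptions, slightly perturbed, and settle at an evolutionarily stable state. If $\Lambda<1$, one round yields the Stackelberg revenue, the best revenue that the providers' budgets allow. For every fixed $\delta>0$, we construct markets with $\Lambda<1+\delta$ in which this revenue can be reached, but every pricing policy needs $2^{\Omega(M)}$ rounds to reach even three quarters of it. Deciding whether it can be reached at all is PSPACE-hard, even when the number of users is polynomial in $M$.

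**Index Terms.** Sponsored content, network effects, replicator dynamics, Stackelberg equilibrium, hysteresis, PSPACE-hardness.

## I. Introduction

In a sponsored content market, Content and Service Providers (CSPs) pay part of the subscription price that the Mobile Network Operator (MNO) charges to users. Different CSPs pay different fractions, so a change in this one price moves users between services. Each service becomes more congested as it gains users, but also more valuable through its network effect.

Wang et al. [1] describe this market as a game with an evolutionary follower. They search for an equilibrium with two loops: the leaders update their strategies, and the users then imitate each other until they reach an Evolutionarily Stable State (ESS). Their convergence theorem [1, Theorem 4] assumes the uniqueness condition of [1, Corollary 2]. For their logarithmic utilities, this condition is

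$$\Lambda:=\max_j \frac{o_j\gamma_{j,2}}{\gamma_{j,1}}<1, \tag{1}$$

where $\gamma_{j,1}$ and $\gamma_{j,2}$ are the sensitivities to congestion and to the network effect at CSP $j$, and $o_j\ge1$ is its overhead.

When (1) fails, there may be several ESSs. One might still expect the MNO to reach its preferred ESS with a few well-chosen prices, or at least to know when this is possible. After all, the users play a potential game, each payoff depends on a single subscriber count, and the MNO controls a single number.

We show that neither expectation holds. We fix the CSPs' strategies and let the MNO announce any sequence of prices. After each announcement the users, treated as a continuum, move from a small perturbation of their previous state to an ESS. Our contributions are as follows.

1) **A sharp threshold for the number of rounds.** Under (1), one round yields the Stackelberg revenue. For every fixed $\delta>0$, there are markets with $M$ CSPs and $\Lambda<1+\delta$ in which this revenue can be reached, but reaching three quarters of it takes $2^{\Omega(M)}$ rounds. The bound is unconditional, and it holds even if the MNO knows the whole market and chooses the perturbations.

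2) **PSPACE-hardness.** For $\Lambda<1+\delta$, it is PSPACE-hard to distinguish markets in which the Stackelberg revenue can be reached from those in which three quarters of it cannot.

3) **Control of many providers by one price.** Both results come from one construction, which uses only the utilities of [1]. Two large CSPs compete with many small ones. Each small CSP has one price near which it can enter the market and another near which it can leave. Whether it does so depends on the total size of the small CSPs that are present.

Section II reviews related work, and Section III defines the model. Section IV constructs the market, and Section V derives the lower bounds. Section VI concludes. The Appendix contains the analysis of the replicator dynamics.

## II. Related Work

Sponsored data has been studied through multi-stage pricing games [2], and network effects have been combined with congestion in [1], [3], [4]. These works concern the equilibria of the market. Moving a population between equilibria has been studied separately. Sandholm [5] gives price schemes that make efficient behavior globally stable under a concavity condition. Wolpert et al. [6] and Leonardos et al. [7] use hysteresis, so that a temporary change of a parameter leaves the players at a better equilibrium. Our results limit what this approach can achieve efficiently with one price and many strategies.

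The closest complexity results that we know concern other models and establish NP-hardness. Castiglioni et al. [8] treat Stackelberg equilibria of singleton congestion games, and Huang et al. [9] treat the cheapest transition between two equilibria of a finite game. Exponentially long imitation sequences exist in network congestion games [10], where strategies share resources. That mechanism is absent here: in a finite singleton congestion game with fixed costs, improvement sequences have polynomial length [11]. We know of no earlier PSPACE-hardness result, or exponential lower bound on the number of price changes, for steering a singleton game with one price.

Our reduction starts from shortest path rerouting. Kamiński, Medvedev and Milanič [12] introduced this problem and proved an exponential bound for it, and Bonsma [13] proved it PSPACE-complete. We encode rerouting steps as exchanges that preserve a subset sum, in the spirit of Cardinal et al. [14]. The small CSPs behave like the relays of Preisach's model of hysteresis [15]. Piñan Basualdo and Gorissen [16] recently addressed individual physical relays through one input by using dynamic effects. In our construction the addresses come instead from differences in sponsorship levels.

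## III. Network Model: Pricing in Rounds

### A. System Model

There are $M$ CSPs and a mass $N$ of users. A state is a vector $\mathbf n\in\mathbb R^M_{\ge0}$ with $\sum_j n_j=N$, and we write $x_j=n_j/N$. CSP $j$ is *active* if $n_j>0$. It has bandwidth $b_j$ and sponsorship level $\theta_j\in[0,1]$. At price $p\in[0,\bar p]$, its subscribers receive the payoff of [1]:

$$\pi_j=g_j(n_j)-(1-\theta_j)p,\qquad g_j(n)=q_j-\gamma_{j,1}\log(o_j+n)+\gamma_{j,2}\log(1+n), \tag{2}$$

where $q_j=\gamma_{j,1}\log b_j$. We specify bandwidths through $q_j$.

Unlike [1], we use (2) also at $n_j=0$, where it is the payoff of an infinitesimal group of entrants. As in the equilibrium analysis of [1], every user subscribes to some CSP. Adding a common constant to all $q_j$ makes every payoff positive and affects nothing below.

The users follow the replicator dynamics

$$\dot n_j=n_j(\pi_j-\bar\pi),\qquad \bar\pi=\sum_i x_i\pi_i. \tag{3}$$

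The derivative $g_j'(n)$ has the sign of $o_j\gamma_{j,2}-\gamma_{j,1}-(\gamma_{j,1}-\gamma_{j,2})n$. Hence the requirement of [1] that every $g_j'$ be negative on $[0,N]$ is exactly (1).

**Definition 1 (NE and ESS).** Fix $p$. A state $\mathbf n^*$ is a Nash Equilibrium (NE) if every active CSP has maximal payoff. It is an ESS if $\sum_j(n_j-n_j^*)\pi_j(n_j)<0$ for all states $\mathbf n\ne\mathbf n^*$ near $\mathbf n^*$.

Every ESS is an NE. We also use the following standard facts.

**Lemma 1.** *Fix $p$.*

*(a) Every interior trajectory of (3) converges to an NE.*

*(b) If distinct CSPs $i$ and $j$ are active at an ESS, then $g_i'(n_i)+g_j'(n_j)\le0$.*

*(c) An NE is an ESS if $g_j'(n_j)<0$ for all active CSPs and $\pi_j<\bar\pi$ for all others.*

*Proof.* (a) In the coordinates $\xi_j=\sqrt{x_j}$, equation (3) is the gradient flow on the unit sphere of the analytic function $\frac14\sum_j\int_0^{\xi_j^2}\pi_j(Nu)\,du$. By Łojasiewicz's theorem [17], every trajectory of an analytic gradient flow on a compact manifold converges. If $\pi_j>\bar\pi$ at the limit, then $n_j$ would grow without bound. So the limit is an NE.

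(b) Apply Definition 1 to a small transfer of users from $i$ to $j$.

(c) Let $\mu$ be the equilibrium payoff. Near $\mathbf n^*$, each term of $\sum_j(n_j-n_j^*)(\pi_j(n_j)-\mu)$ with $n_j\ne n_j^*$ is negative. ∎

### B. The Operator's Problem

We fix the CSPs' strategies and the bandwidth payments. Let $\bar c_j$ be the budget that CSP $j$ has left for subsidies. The MNO's optimistic bi-level problem in [1], with the follower constraint read as evolutionary stability, becomes

$$\sup\{\,pN:\ p\in[0,\bar p],\ \mathbf n\text{ is an ESS at }p,\ \ p\theta_jn_j\le\bar c_j\text{ for all }j\,\}. \tag{4}$$

We call this value the *Stackelberg revenue*.

The inner loop of [1] starts from random subscriptions, a choice that is immaterial under (1). In a running market, users still hold their subscriptions when the price changes. We therefore start each inner loop from the previous state, with a small perturbation so that inactive CSPs can return.

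**Definition 2 (Pricing Round).** Fix $\eta>0$ and an initial state. In a round that starts at $\mathbf n$, the MNO announces any $p\in[0,\bar p]$. The state is perturbed to an interior state $\tilde{\mathbf n}$ with $\|\tilde{\mathbf n}-\mathbf n\|_\infty\le\eta$. It then follows (3) to its limit $\mathbf n'$, where the next round starts.

The round is *complete* if $\mathbf n'$ is an ESS at $p$. It is *feasible* if $(p,\mathbf n')$ satisfies all the constraints in (4), and its revenue is then $pN$.

**Definition 3 (Attainable and Secured Revenue).** A revenue is *attainable in $K$ rounds* if, for some prices and some perturbations, all $K$ rounds are complete and the last is feasible with that revenue. It is *secured in $K$ rounds* if there are $K$ prices such that, for all perturbations, every round is feasible and the last has that revenue.

Our negative statements concern attainable revenues, and our positive statements concern secured ones.

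**Proposition 1.** *If $\Lambda<1$, the Stackelberg revenue is secured in one round from every initial state.*

*Proof.* Let $\mathbf n^*$ be an NE at $p$ and let $\mathbf n\ne\mathbf n^*$. Since every $g_j$ is strictly decreasing,
$$\sum_j(n_j-n_j^*)\pi_j(n_j)<\sum_j(n_j-n_j^*)\pi_j(n_j^*)\le0.$$
Thus $\mathbf n^*$ is an ESS and is the only NE. The feasible set of (4) is therefore compact. Announce an optimal price and apply Lemma 1(a). ∎

## IV. Construction of the Market

Fix a rational $\delta>0$ and put $o=1+\delta$. The constants in $O(\cdot)$ and $\asymp$, and the positive constants denoted by $c$, depend only on $\delta$. An integer $Z$ is chosen last, sufficiently large in terms of $\delta$.

### A. Shortest Path Rerouting

A *rerouting instance* is a simple graph with two shortest paths $P_0$ and $P^*$ from a source to a sink. Two shortest paths are *adjacent* if they differ in exactly one vertex. Let $d\le\infty$ be the least number of steps between adjacent paths that lead from $P_0$ to $P^*$. We use two known results.

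- There are instances with $O(i)$ edges and $d=\Theta(2^i)$, for $i=1,2,\dots$ [12, Section 2.1].
- Deciding whether $d<\infty$ is PSPACE-complete [13, Theorem 3].

Keep only the vertices and edges that lie on shortest source–sink paths, and direct the edges towards the sink. This gives a layered acyclic graph with arc set $\mathcal E$. Let $m=|\mathcal E|$. From now on, a *path* is the arc set of a source–sink path. All paths have the same size $r$.

Number the vertices $1,\dots,V$, and put
$$\phi(i)=i+Bi^2+B^2i^3+B^3i^4,\qquad B=4V^4+1.$$
Give the arc $e=(i,i')$ the weight $w_e=\phi(i')-\phi(i)$, and write $w(D)=\sum_{e\in D}w_e$. All paths have the same weight $w^*$. The number $\bar w=\max_e|w_e|\ge1$ is polynomially bounded in $m$.

**Lemma 2.** *Let $P$ be a path and $D\subseteq\mathcal E$. If $|D|=r$, $w(D)=w^*$ and $|P\setminus D|\le2$, then $D$ is a path that is equal or adjacent to $P$.*

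*Proof.* Let $I$ be the multiset formed by the heads of $D\setminus P$ and the tails of $P\setminus D$. Define $J$ by exchanging $D$ and $P$. These multisets have the same size, at most four, and the same sum of $\phi$. The base-$B$ digits of this sum are the first four power sums, so Newton's identities give $I=J$.

Thus $D$ has the same net outflow as $P$ at every vertex. Since the graph is acyclic, $D$ is a path. If it missed two vertices of $P$, it would miss at least three arcs of $P$. ∎

### B. A Family of Utilities

For $k>0$, define

$$\Gamma_k(n)=\int_0^n\frac{(k-u)\,du}{(1+u)(o+u)}=\frac{(1+k)\log(1+n)-(o+k)\log(1+n/o)}{\delta}. \tag{5}$$

For $\lambda>0$, a constant plus $\lambda\Gamma_k$ is a utility $g_j$ of the form (2), with $o_j=o$ and $0<\gamma_{j,2}<\gamma_{j,1}$. Every market built from such utilities has $\Lambda<1+\delta$.

Put $G_k=\Gamma_k/\Gamma_k(k)$. This function rises from $G_k(0)=0$ to $G_k(k)=1$ and then decreases to $-\infty$. For $a\ge1$ and $|s|\le2$, put

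$$\ell_a(s)=\frac12+\frac{3a^2s-s^3}{4a^3}=\frac{(s+a)^2(2a-s)}{4a^3}=1-\frac{(s-a)^2(s+2a)}{4a^3}\in[0,1]. \tag{6}$$

Let $X(k,a,s)$ be the unique $n\ge k$ with $G_k(n)=\ell_a(s)$.

In our market, $s$ is a rescaled price, and a small CSP grows roughly when $G_k(n)>\ell_a(s)$. While active, it has about $X(k,a,s)$ subscribers. It can enter only near $s=-a$, where $\ell_a=0$, and leave only near $s=a$, where $\ell_a=1$.

**Lemma 3.** *On any fixed compact set of arguments with $k>0$, $n\ge0$, $a\ge1$ and $|s|\le1.9$:*

*(a) $1-G_k(n)\asymp(n-k)^2$ and $|G_k'(n)|\asymp|n-k|$. For $n\le k$, also $G_k(n)\asymp n$.*

*(b) $X$ is Lipschitz. Where $s\ne a$, it is smooth and $\partial_kX>0$.*

*Proof.* Part (a) follows from the integral in (5). Moreover, $1-G_k(n)$ is $(n-k)^2$ times a smooth positive function. Hence
$$\psi_k(n)=\operatorname{sgn}(n-k)\sqrt{1-G_k(n)}$$
is smooth in $(k,n)$, with $\psi_k'>0$. The function $X$ solves $\psi_k(X)=|s-a|\sqrt{(s+2a)/(4a^3)}$, which gives the regularity in (b).

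For $n>k$,
$$1-G_k(n)=\frac1{\Gamma_k(k)}\int_k^n\frac{(u-k)\,du}{(1+u)(o+u)}.$$
Both factors are positive and have negative derivative in $k$. So $\partial_kG_k(n)>0>G_k'(n)$, and $\partial_kX>0$. ∎

Write $\chi(s)=X(1,1,s)$ and, for $s\ne1$, $\chi_1(s)=\partial_kX(1,1,s)>0$. Then
$$1=\chi(1)\le\chi(s)\le\chi(-1)=:\bar\chi.$$
By continuity, we can fix a rational $\bar a\in(1,1.1]$ such that

$$(s+\bar a)\chi(s)\le2.05\quad\text{whenever }1\le|s|\le\bar a. \tag{7}$$

### C. The Providers

The market has $M=m+4$ CSPs. Two of them, $\mathsf A$ and $\mathsf B$, are large *incumbents*. The others are small *relays*: one for each arc, and two controls $\mathsf F$ and $\mathsf H$. We use the scales

$$\zeta=\frac1{3Zm^2\bar w^2},\quad\kappa=\zeta^2,\quad\epsilon=\kappa^{44},\quad\rho=\epsilon^2,\quad\omega=\frac98\rho^3,\quad N=\frac1{2\omega\epsilon}. \tag{8}$$

Then $N$ is an integer and $M\le1/\kappa$. We take $\eta=\epsilon^2$; every smaller positive value works as well.

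*1) Peaks and addresses.* Each relay $v$ has a peak $k_v$ and a number $a_v\in(1,\bar a]$. For the $i$-th arc $e$, let $k_e=1+\zeta w_e$ and $a_e=1+i\kappa$. For the controls, let
$$k_{\mathsf H}=\lceil4\bar\chi\rceil,\quad h=X(k_{\mathsf H},1,-1),\quad k_{\mathsf F}=\lceil h+4\bar\chi\rceil,\quad a_{\mathsf H}=\bar a,\quad a_{\mathsf F}=\frac{1+\bar a}2.$$
All peaks lie in $[1/2,k_{\mathsf F}]$, and the numbers $a_v$ differ pairwise by at least $\kappa$. Fix an integer $U\ge2k_{\mathsf F}+1$ with $G_k(U-1)\le-1$ for all $k\in[1/2,k_{\mathsf F}]$.

Abbreviate $G_v=G_{k_v}$, $\ell_v=\ell_{a_v}$ and $X_v(s)=X(k_v,a_v,s)$. Note that $k_v\le X_v(s)<U-1$ and $X_{\mathsf H}(s)\le h$.

The *load* of a set $S$ of relays is $L_S(s)=\sum_{v\in S}X_v(s)$. By Lemma 3(b), every $D\subseteq\mathcal E$ satisfies

$$L_D(s)=|D|\chi(s)+O(1/Z)\qquad\text{for }|s|\le1.9, \tag{9}$$

$$L_D(s)=|D|\chi(s)+\zeta\chi_1(s)w(D)+O(\zeta/Z)\qquad\text{for }s\in\{-a_{\mathsf F},a_{\mathsf H}\}. \tag{10}$$

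Indeed, the errors are $O(m\zeta\bar w+m^2\kappa)$ and $O(m\zeta^2\bar w^2+m^2\kappa)$, respectively. Also, $\zeta|w(D)|\le1/Z$.

*2) Thresholds.* Each relay has an entry threshold $T_v^+$ and an exit threshold $T_v^-$, all of size $O(M)$:

$$\begin{aligned}
T_e^+&=X_{\mathsf H}(-1)+(r-\tfrac12)\bar\chi, & T_e^-&=X_{\mathsf F}(1)+X_{\mathsf H}(1)+r-\tfrac32,\\
T_{\mathsf F}^+&=r\chi(-a_{\mathsf F})+\zeta\chi_1(-a_{\mathsf F})(w^*+\tfrac12), & T_{\mathsf F}^-&=k_{\mathsf F}+X_{\mathsf H}(a_{\mathsf F})+(r-\tfrac52)\chi(a_{\mathsf F}),\\
T_{\mathsf H}^+&=MU, & T_{\mathsf H}^-&=k_{\mathsf H}+r\chi(a_{\mathsf H})+\zeta\chi_1(a_{\mathsf H})(w^*-\tfrac12).
\end{aligned} \tag{11}$$

*3) Prices, sponsorship levels and utilities.* Write
$$p=2\rho(s+\bar a),\qquad s\in[-\bar a,1.9],$$
so that $\bar p=2\rho(1.9+\bar a)$. Put $\hat g_j=g_j+2\rho\bar a\theta_j$. Then $\pi_j=\hat g_j(n_j)+2\rho\theta_js-p$, and it suffices to specify $\theta_j$ and $\hat g_j$.

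For the incumbents, let $\theta_{\mathsf A}=0$, $\theta_{\mathsf B}=1$, $\bar x_{\mathsf A}=1/3$, $\bar x_{\mathsf B}=2/3$, and

$$\hat g_j(n)=2\bar x_j\big[\Gamma_{k_j}(n)-\Gamma_{k_j}(N\bar x_j)\big],\qquad k_j=N\bar x_j/2. \tag{12}$$

For a relay $v$, put $\beta_v=4a_v^3+\epsilon(T_v^--T_v^+)\in[3,6]$ and let

$$\theta_v=\frac12-\frac{27}{16}a_v^2\rho^2,\qquad \hat g_v(n)=\omega\big[-2a_v^3+\epsilon T_v^++\beta_vG_v(n)\big]. \tag{13}$$

Each $g_j$ is a constant plus $\lambda_j\Gamma_{k_j}$ with $k_j$ rational. We round all $q_j$, and the coefficients $\lambda_v$ of the relays, to rationals so that no $g_j$ changes by more than $\rho^4$ on $[0,N]$. This requires only inverse-polynomial accuracy and takes polynomial time. It leaves the peaks unchanged and preserves $\lambda_v\asymp\omega$.

*4) Budgets and initial state.* Let $\bar c_e=2.1\rho$ for arcs $e\notin P^*$. Every other CSP has budget $\bar pN$, which is never exceeded.

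For a state in which both incumbents are active, let $L=\sum_vn_v$ be the total mass on relays, and define $y$ by

$$x_{\mathsf A}=(\tfrac13-\rho y)(1-L/N),\qquad x_{\mathsf B}=(\tfrac23+\rho y)(1-L/N). \tag{14}$$

The *support* of a state is its set of active relays. The initial state has $y=0$, support $P_0\cup\{\mathsf F,\mathsf H\}$, and $n_v=2k_v$ on its support.

## V. Analysis of the Pricing Rounds

### A. A Single Round

**Definition 4 (Enabled and Blocked Relays).** Let $S$ be a set of relays. The *address* $s_v$ and the *margin* $\Delta_v$ of a relay $v$ at $S$ are
$$(s_v,\Delta_v)=\begin{cases}\big(-a_v,\ T_v^+-L_S(-a_v)\big)&\text{if }v\notin S,\\ \big(a_v,\ L_S(a_v)-T_v^-\big)&\text{if }v\in S.\end{cases}$$
The relay is *enabled* if $\Delta_v\ge\kappa$ and *blocked* if $\Delta_v\le-\kappa$. To *switch* $v$ is to replace $S$ by $S\triangle\{v\}$.

**Definition 5 (Regular State).** A state with support $S$ is *regular* if

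- both incumbents are active and $|y|\le1.95$;
- $k_v-\epsilon^{3/4}\le n_v\le U-1$ for every $v\in S$;
- $n_v\ge k_v+\epsilon^{3/4}$ for every $v\in S$ that is blocked at $S$.

The initial state is regular. The next theorem shows that a round switches at most one relay, however far the price jumps.

**Theorem 1.** *Consider a round at price $s\in[-\bar a,1.9]$ that starts from a regular state with support $S$. For every perturbation, its limit $\mathbf n'$ and the support $S'$ of $\mathbf n'$ have the following properties.*

*(a) Either $S'=S$, or $S'$ is obtained by switching one relay that is not blocked at $S$.*

*(b) If $\mathbf n'$ is an ESS, then it is regular and $n_v'=X_v(s)+O(\kappa)$ for all $v\in S'$.*

*(c) If $v$ is enabled at $S$ and $s=s_v$, then $\mathbf n'$ is an ESS and $S'=S\triangle\{v\}$.*

*(d) If $s=1.9$, then $\mathbf n'$ is an ESS and $S'=S$.*

*Proof.* The incumbents adjust quickly, and the relays then follow slow, weakly coupled scalar equations. The full argument is in the Appendix. ∎

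### B. Sequences of Rounds

For a set $S$ of relays, write $D=S\cap\mathcal E$. We compare the pairs $(|D|,w(D))$ lexicographically.

**Lemma 4.** *If $r-2\le|D|\le r+h+1$, the following rules hold at $S$.*

- *(R1) An arc $e\notin S$ is blocked if $\mathsf F\in S$ or $|D|\ge r+h$. It is enabled if $\mathsf F\notin S$ and $|D|\le r-1$.*
- *(R2) An arc $e\in S$ is blocked if $\mathsf F\notin S$ or $|D|=r-2$. It is enabled if $\mathsf F,\mathsf H\in S$ and $|D|\ge r-1$.*
- *(R3) If $\mathsf F\notin S$, then $\mathsf F$ is enabled when $\mathsf H\notin S$ and $(|D|,w(D))\le(r,w^*)$, and blocked otherwise.*
- *(R4) If $\mathsf F\in S$, then $\mathsf F$ is enabled when $\mathsf H\in S$. It is blocked when $\mathsf H\notin S$ and $|D|\le r$.*
- *(R5) If $\mathsf H\notin S$, then $\mathsf H$ is enabled.*
- *(R6) If $\mathsf H\in S$ and $\mathsf F\notin S$, then $\mathsf H$ is enabled when $(|D|,w(D))\ge(r,w^*)$, and blocked otherwise.*

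*Proof.* We first use (9) and the estimate $L_S(\pm a_e)=L_S(\pm1)+O(1/Z)$. In the following list we omit errors $O(1/Z)$, since every comparison has slack at least $1/2$.

- For (R1), either blocking condition makes the load at least $h+r\bar\chi\ge T_e^++\bar\chi/2$. The enabling condition makes it at most $T_e^+-\bar\chi/2$.
- For (R2), if $\mathsf F\notin S$, the load is at most $X_{\mathsf H}(1)+r+h+1\le T_e^--3/2$. If $|D|=r-2$, it is at most $T_e^--1/2$. The enabling condition makes it at least $T_e^-+1/2$.
- For (R3) with $\mathsf H\in S$, the load is at least $(r+2)\chi(-a_{\mathsf F})$, because $k_{\mathsf H}\ge4\bar\chi$.
- For (R4), the load is at least $T_{\mathsf F}^-+\chi(a_{\mathsf F})/2$ in the first case, and at most $T_{\mathsf F}^--3\chi(a_{\mathsf F})/2$ in the second.
- For (R5), the load is at most $(M-2)U$.

The remaining cases use (10). If $\mathsf F,\mathsf H\notin S$, then
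$$\Delta_{\mathsf F}=(r-|D|)\chi(-a_{\mathsf F})+\zeta\chi_1(-a_{\mathsf F})\big(w^*+\tfrac12-w(D)\big)+O(\zeta/Z).$$
If $\mathsf H\in S$ and $\mathsf F\notin S$, then
$$\Delta_{\mathsf H}=(|D|-r)\chi(a_{\mathsf H})+\zeta\chi_1(a_{\mathsf H})\big(w(D)-w^*+\tfrac12\big)+O(\zeta/Z).$$
When $|D|\ne r$, the first term dominates. When $|D|=r$, the second term dominates, since the weights are integers. In both cases the margin has the stated sign and modulus at least $c\zeta\ge\kappa$. ∎

The exit of $\mathsf H$ thus tests a lower bound on $(|D|,w(D))$, and the entry of $\mathsf F$ tests the matching upper bound. The next lemma shows that the MNO can bypass neither test.

**Lemma 5.** *Start from $P_0\cup\{\mathsf F,\mathsf H\}$ and repeatedly switch a relay that is not blocked. Let $P$ be the value of $D$ at the latest entry of $\mathsf F$, with $P=P_0$ if there has been none. Then $P$ is a path, its rerouting distance from $P_0$ is at most the number of entries of $\mathsf F$, and $|P\setminus D|\le2$.*

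*Proof.* We prove the claim by induction, together with three further statements:

- (I1) $|D|\le r+h+1$.
- (I2) If $\mathsf F\in S$, then $D\subseteq P$.
- (I3) If $\mathsf F,\mathsf H\notin S$, then $(|D|,w(D))\ge(r,w^*)$.

All of these hold initially, and together they imply the hypothesis of Lemma 4. We check each kind of switch.

*An arc enters.* By (R1), $\mathsf F\notin S$ and $|D|<r+h$ beforehand. Since $D$ grows, all statements persist.

*An arc leaves.* By (R2), $\mathsf F\in S$ and $|D|\ge r-1$ beforehand. By (I2), the new set $D$ is a subset of $P$ with at least $r-2$ arcs.

*$\mathsf H$ switches.* Only (I3) is affected, and only if $\mathsf H$ leaves while $\mathsf F\notin S$. In that case (R6) gives (I3).

*$\mathsf F$ leaves.* By (I2), $|D|\le r$, so (R4) gives $\mathsf H\in S$. Hence (I3) remains vacuous.

*$\mathsf F$ enters.* By (R3) and (I3), $(|D|,w(D))=(r,w^*)$. By Lemma 2, $D$ is a path equal or adjacent to $P$. It becomes the new $P$. ∎

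### C. Lower Bounds

**Theorem 2.** *Fix a rational $\delta>0$. From a rerouting instance with $m$ arcs and distance $d$, one can construct in polynomial time a market with $M=m+4$ CSPs, an initial state and a perturbation radius $\eta$ with the following properties.*

*(a) Every CSP has $o_j=1+\delta$ and $0<\gamma_{j,2}<\gamma_{j,1}$, so $\Lambda<1+\delta$. All numerical data, including $N$, are ratios of integers bounded by a polynomial in $M$.*

*(b) The Stackelberg revenue is $\bar pN$.*

*(c) If $d<\infty$, the revenue $\bar pN$ is secured in $8d+1$ rounds.*

*(d) If a revenue of at least $\frac34\bar pN$ is attainable in $K$ rounds, then $K\ge d$.*

*Proof.* Part (a) holds by construction. By Theorem 1(b), every sequence of complete rounds passes through regular states. At the end of each such round, an active arc relay pays the subsidy

$$p\theta_en_e=\rho\big[(s+\bar a)\chi(s)+O(1/Z)\big]. \tag{15}$$

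For (b), take the state defined like the initial state, but with $P^*$ in place of $P_0$. Theorem 1(d) gives an ESS at $\bar p$ with support $P^*\cup\{\mathsf F,\mathsf H\}$. This ESS satisfies all budgets.

For (c), suppose that the support is $P\cup\{\mathsf F,\mathsf H\}$, and that an adjacent path replaces the arcs $e_1,e_2$ of $P$ by $e_3,e_4$. By Lemma 4, each of the following switches is enabled in turn:
$$e_1\text{ leaves},\ \ e_2\text{ leaves},\ \ \mathsf F\text{ leaves},\ \ e_3\text{ enters},\ \ e_4\text{ enters},\ \ \mathsf H\text{ leaves},\ \ \mathsf F\text{ enters},\ \ \mathsf H\text{ enters}.$$
By Theorem 1(c), announcing the eight addresses performs these switches for all perturbations. Every address satisfies $1\le|s|\le\bar a$, so these rounds are feasible by (7) and (15). After $8d$ rounds the support is $P^*\cup\{\mathsf F,\mathsf H\}$. A final round at $\bar p$ is feasible by Theorem 1(d).

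For (d), the last round has $s+\bar a\ge\frac34\cdot2.9=2.175$. Since $\chi\ge1$, equation (15) shows that any active arc outside $P^*$ would exceed its budget. Thus $D\subseteq P^*$ at the end.

By Theorem 1(a), Lemma 5 applies to the sequence of supports. The first round cannot be an entry of $\mathsf F$, so the resulting path $P$ is within $K-1$ rerouting steps of $P_0$. Moreover, $|P\setminus P^*|\le|P\setminus D|\le2$. By Lemma 2, $P^*$ is equal or adjacent to $P$, and hence $d\le K$. ∎

Applying Theorem 2 to the instances of [12] gives the lower bound on the number of rounds.

**Corollary 1.** *For every fixed $\delta>0$ and infinitely many $M$, there is a market with $M$ CSPs and $\Lambda<1+\delta$, with an initial state and a radius $\eta$, in which the Stackelberg revenue can be secured, but attaining three quarters of it requires $2^{\Omega(M)}$ rounds.*

Applying it to the instances of [13] gives the hardness result.

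**Corollary 2.** *For every fixed $\delta>0$, given a market with $\Lambda<1+\delta$, an initial state and a radius $\eta$, it is PSPACE-hard to distinguish the following two cases, even with the data written in unary:*

- *the Stackelberg revenue can be secured;*
- *no revenue of at least three quarters of it is attainable in any number of rounds.*

**Remark 1.** The budgets serve only to turn reachability into a revenue gap. The same proof shows, with no budgets, that it is PSPACE-hard to decide whether complete rounds can reach a prescribed set of active CSPs. Unequal sponsorship, by contrast, is essential. If all $\theta_j$ are equal, the price cancels from (3) and has no influence on the users.

**Remark 2.** These are worst-case results for the continuum dynamics (3). The sensitivities differ widely between CSPs, as the model of [1] allows, and we have not optimized the degrees of the polynomials in (8). The perturbations are much smaller than one user, so we make no claim about the stochastic dynamics of a finite population.

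## VI. Conclusion

We have studied round-by-round pricing in the sponsored content market of Wang et al., with fixed CSP strategies and with users who carry their subscriptions from one round to the next. In this setting the constant 1 in their uniqueness condition is sharp. Below it, one round yields the Stackelberg revenue. If it is replaced by any larger constant, exponentially many rounds may be needed, and reachability becomes PSPACE-hard. It remains open whether similar bounds hold when the MNO may change the price before the users settle, or when the CSPs also revise their strategies.

## Appendix: Proof of Theorem 1

### A. Reduced Dynamics

For each relay $v$, define
$$z_v=\frac{n_v}{(3x_{\mathsf A})^{1-\theta_v}(3x_{\mathsf B}/2)^{\theta_v}},\qquad \Phi_v=\frac{\pi_v-(1-\theta_v)\pi_{\mathsf A}-\theta_v\pi_{\mathsf B}}{\omega}.$$
The price cancels from $\Phi_v$. Along interior trajectories, (3) gives exactly

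$$\frac{d}{dt}\log z_v=\omega\Phi_v. \tag{16}$$

Let $\mathcal Q$ be the set of states in which both incumbents are active, $|y|\le2$, and $z_v\le U$ for all relays. On $\mathcal Q$ we have $n_v\le3z_v$, so $L=O(M)$ and $L/N=O(\rho^3)$. By (14), $z_v=n_v(1+O(\epsilon^2))$, and $\mathcal Q$ is compact.

For an incumbent $j$ and $x$ near $\bar x_j$, equation (12) gives

$$\frac{d}{dx}\hat g_j(Nx)=\frac{\bar x_j^2-2\bar x_jx}{(x+1/N)(x+o/N)}=-1+\frac{(x-\bar x_j)^2}{x^2}+O(1/N). \tag{17}$$

Integrating from $\bar x_j$ and substituting (14), we obtain on $\mathcal Q$
$$\hat g_{\mathsf A}=\rho y-3\rho^3y^3+\frac{L}{3N}+O(\rho^4),\qquad \hat g_{\mathsf B}=-\rho y+\frac34\rho^3y^3+\frac{2L}{3N}+O(\rho^4).$$
Here and below, the error terms include the rounding of Section IV-C.

It follows that $\pi_{\mathsf B}-\pi_{\mathsf A}=2\rho(s-y+O(\rho^2))$. Since $\rho\dot y=(\frac13-\rho y)(\frac23+\rho y)(\pi_{\mathsf B}-\pi_{\mathsf A})$, we get

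$$\dot y=\big(\tfrac49+O(\rho)\big)\big(s-y+O(\rho^2)\big). \tag{18}$$

The choices of $\theta_v$ and $N$ also give
$$(1-\theta_v)\hat g_{\mathsf A}+\theta_v\hat g_{\mathsf B}=\omega\big[3a_v^2y-y^3+\epsilon L+O(\epsilon^2)\big].$$
Combining this with (6) and (13) yields three forms of $\Phi_v$:

$$\Phi_v=\beta_vG_v(n_v)-4a_v^3\ell_v(y)+\epsilon(T_v^+-L)+O(\epsilon^2), \tag{19}$$

$$\Phi_v=-\beta_v\big(1-G_v(n_v)\big)+4a_v^3\big(1-\ell_v(y)\big)+\epsilon(T_v^--L)+O(\epsilon^2), \tag{20}$$

$$\Phi_v=4a_v^3\big(G_v(n_v)-\ell_v(y)\big)+O(\epsilon/\kappa). \tag{21}$$

In each of them, $G_v(n_v)$ may be replaced by $G_v(z_v)$.

The set $\mathcal Q$ is forward invariant. At $y=\pm2$, the field (18) points inward. At $z_v=U$, we have $G_v(z_v)\le-1$, so $\Phi_v<0$ by (21). Every permitted perturbation of a regular state lies in $\mathcal Q$. By Lemma 1(a), the limit $\mathbf n'$ is therefore an NE in $\mathcal Q$.

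At any NE in $\mathcal Q$ we have $\pi_{\mathsf A}=\pi_{\mathsf B}=\bar\pi$. Thus $y=s+O(\rho^2)$, and $\Phi_v\le0$ for all relays, with equality for the active ones.

### B. Stable States Are Regular

We prove part (b). Consider an ESS in $\mathcal Q$ with support $S'$. Then $|y|\le1.95$. For $v\in S'$, equation (21) gives
$$G_v(n_v)=\ell_v(s)+O(\epsilon/\kappa),$$
and in particular $n_v<U-1$.

Lemma 1(b) and (17) give $g_v'(n_v)\le-g_{\mathsf A}'(n_{\mathsf A})\le2/N=4\omega\epsilon$. Since $\lambda_v\asymp\omega$, this forces $n_v\ge k_v-O(\epsilon)$. With $\psi$ as in the proof of Lemma 3, we obtain $\psi_{k_v}(n_v)=\sqrt{1-\ell_v(s)}+O(\sqrt{\epsilon/\kappa})$, and hence

$$n_v=X_v(s)+O\big(\sqrt{\epsilon/\kappa}\big)\qquad\text{for all }v\in S'. \tag{22}$$

It remains to exclude a relay $v\in S'$ that is blocked at $S'$ and has $|n_v-k_v|<\epsilon^{3/4}$. For such a relay, (20) and Lemma 3(a) give

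$$0=4a_v^3\big(1-\ell_v(s)\big)+\epsilon(T_v^--L)+O(\epsilon^{3/2}). \tag{23}$$

By (6), this implies $|s-a_v|=O(\sqrt{\epsilon/\kappa})$. Then (22) and Lemma 3(b) give
$$L=L_{S'}(a_v)+O(\kappa^2)\le T_v^--\kappa/2.$$
The right side of (23) is therefore at least $\epsilon\kappa/2-O(\epsilon^{3/2})>0$, a contradiction.

### C. The Trajectory of a Round

We now prove (a), (c) and (d). By (18), $|y-s|\le4e^{-t/3}+O(\rho^2)$. For $t\ge1/\epsilon$ we may thus replace $y$ by $s$ in (19)–(21). Before that time, each $\log z_v$ changes by only $O(\omega/\epsilon)=O(\epsilon^5)$.

Put $\tau=\omega(t-1/\epsilon)$, so that $d\log z_v/d\tau=\Phi_v$. At $\tau=0$, each $z_v$ is within $O(\epsilon^2)$ of the value of $n_v$ before the round.

Let $\nu=\kappa^3$. Call a relay $v$ *addressed* if $|s-s_v|<\nu$, where $s_v$ is its address at $S$. Addresses differ by at least $\kappa$, so at most one relay is addressed.

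*Step 1: A relay $u$ that is not addressed does not switch.* Note that $\epsilon/\kappa$ is negligible compared with $\nu^3$.

Suppose that $u\notin S$. Then $\ell_u(s)\ge c\nu^2$ by (6). By (21), $\Phi_u\le-c\nu^2$ as long as $z_u\le\nu^3$. So $z_u$ decreases from $O(\epsilon^2)$ to $0$, and $\Phi_u<0$ at the limit.

Suppose that $u\in S$. Then $1-\ell_u(s)\ge c\nu^2$, so $X_u(s)\ge k_u+c\nu$. Consider any $z\in[k_u-\nu^2,U]$ with $|z-X_u(s)|\ge\nu^2$. The difference $G_u(z)-\ell_u(s)$ has the sign of $X_u(s)-z$ and modulus at least $c\nu^3$:

- For $z\ge k_u$, the function $G_u$ is decreasing, and $|G_u'|\ge c\nu$ within distance $\nu^2$ of $X_u(s)$.
- For $z<k_u$, we have $1-G_u(z)=O(\nu^4)$.

By (21), $\Phi_u$ has the same sign and modulus at least $c\nu^3$ when $z_u=z$. Regularity gives $z_u(0)\ge k_u-\nu^2$. Hence there is a time $\tau_1=O(\nu^{-3})=O(\kappa^{-9})$, common to all such $u$, after which $|z_u-X_u(s)|\le\nu^2$. In particular, $n_u'>k_u$.

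If a relay $v$ is addressed, these estimates, Lemma 3(b) and $M\nu\le\kappa^2$ give

$$L=n_v+L_{S\setminus\{v\}}(s_v)+O(\kappa^2)\qquad\text{for }\tau\ge\tau_1. \tag{24}$$

When $v\in S$, we also have $L_{S\setminus\{v\}}(a_v)=L_S(a_v)-k_v$.

*Step 2: An addressed relay $v$ that is blocked does not switch.*

Suppose that $v\notin S$. As long as $z_v\le\epsilon^{3/2}$, equation (19) gives
$$\Phi_v\le\epsilon(T_v^+-L)+O(\epsilon^{3/2}).$$
The right side is $O(\epsilon/\kappa)$. Up to time $\tau_1$, $\log z_v$ therefore increases by at most $O(\epsilon\kappa^{-10})$, and $z_v$ remains $O(\epsilon^2)$. After $\tau_1$, the right side is at most $-\epsilon\kappa/2$ by (24). Thus $z_v\to0$.

Suppose that $v\in S$. Regularity gives $z_v(0)\ge k_v+\epsilon^{3/4}-O(\epsilon^2)$. In the band $|z_v-k_v|\le\epsilon^{3/4}$, equation (20) gives
$$\Phi_v\ge\epsilon(T_v^--L)-O(\epsilon^{3/2}).$$
Up to time $\tau_1$, $z_v$ can therefore descend into the band by at most $O(\epsilon\kappa^{-10})=O(\kappa\epsilon^{3/4})$. After $\tau_1$, the right side is positive throughout the band by (24). Thus $z_v\ge k_v$ for all $\tau\ge0$, and $v$ stays active.

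Steps 1 and 2 prove (a).

*Step 3: An enabled relay $v$ switches at $s=s_v$.* We evaluate (19), (20) and (24) at the limit $\mathbf n'$.

Suppose that $v\notin S$, so that $\ell_v(s)=0$. If $n_v'\le k_v$, then Lemma 3(a) gives
$$\Phi_v\ge cn_v'+\epsilon(\kappa/2-n_v')>0,$$
which is impossible at an NE. Hence $n_v'>k_v$.

Suppose that $v\in S$, so that $\ell_v(s)=1$. Then
$$\Phi_v\le-c(n_v'-k_v)^2+\epsilon|n_v'-k_v|-\epsilon\kappa/2\le O(\epsilon^2)-\epsilon\kappa/2<0.$$
Hence $n_v'=0$.

In both cases, Step 1 shows that every active relay lies strictly beyond its peak and every inactive relay has $\Phi_u<0$. Both incumbents have $g_j'<0$ by (17). Lemma 1(c) now shows that $\mathbf n'$ is an ESS, which proves (c).

At $s=1.9$ no relay is addressed, so Step 1 and Lemma 1(c) prove (d). ∎
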